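\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Threshold Rounding: Exact Softmax Optimization via One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To certify an attention layer, a verifier minimizes a linear function of the softmax over a box of scores. Rezazadeh and Gholami Davoodi showed that, for $K$ scores, one of $K+1$ threshold vertices is optimal, so the minimum can be computed in $O(K\log K)$ time. We prove this theorem in full with one termwise inequality. An arbitrary point of the box is rounded to a threshold vertex, with its own objective value as the threshold, and the objective does not increase. The rounding step is classical as an algorithm. Used as the proof, it removes the need for compactness, derivatives, optimality conditions, and a separate treatment of ties. Vertex exactness and score-box optimality follow immediately.
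\end{abstract}

\section{Introduction}

Softmax is awkward for a verifier because all of its outputs share one denominator. Moving one score changes every attention weight, so the worst case cannot be read off one token at a time. Given coefficients $c\in\R^K$ and a box $\calB$ of possible scores, the verifier needs
\begin{equation}
  \min_{s\in\calB}c^\top\softmax(s)
  =\min_{s\in\calB}\frac{\sum_j c_je^{s_j}}{\sum_j e^{s_j}}.
  \label{eq:problem}
\end{equation}
The main theorem of \citet{rg2026} solves this problem exactly. For some $m$, it is optimal to raise the scores of the $m$ smallest coefficients to their upper bounds and to drop the others to their lower bounds. Their proof obtains a minimizer by compactness, shows that it also minimizes a linear functional, deduces its coordinates, and then modifies a block of tied coordinates.

None of these steps is needed. Take \emph{any} point of the box, and subtract a constant from the coefficients so that its objective value is zero. Raise the scores with negative coefficients and drop the rest. No term of the numerator increases, so the new value is at most zero, whatever happens to the positive denominator. The new point is a threshold vertex, and the theorem follows.

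\paragraph{Contributions.}
\begin{itemize}
\item We prove threshold exactness from a single inequality, for all coefficients and all finite boxes, with the same $O(K\log K)$ running time. The proof invokes no theorem of optimization, and attainment of the minimum is part of its conclusion.
\item We obtain the vertex theorem and the optimality corollary of \citet{rg2026} as direct consequences. This replaces their separate derivative argument for the vertex theorem.
\end{itemize}

\paragraph{Positioning.}
Problem~\eqref{eq:problem} asks for the least weighted average when each weight lies in an interval. Its threshold solution has appeared in robust Bayesian inference \citep{dh1981}, fuzzy systems \citep{km2001}, and sensitivity analysis \citep{al2013,zsb2017,kz2018}. Table~\ref{tab:comparison} compares the arguments, and Appendix~\ref{app:related} describes them further.

The closest earlier work is algorithmic. Our rounding is one iteration of the method of \citet{dinkelbach1967}, which on a box is the Karnik--Mendel iteration. That such an iteration does not increase the objective is known from the convergence analysis of these methods \citep{dinkelbach1967,ml2007}. Subtracting the objective value from the coefficients is also the device that \citet{rg2026} apply at the optimum. We claim none of these ingredients. The simplification is that the descent inequality, applied once at an arbitrary point, is already the whole structure theorem. One needs neither a description of the optimum nor convergence of the iteration.

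\begin{table}[t]
\centering
\caption{Routes to the threshold structure.}
\label{tab:comparison}
\begin{tabular}{@{}L{0.28\textwidth}L{0.17\textwidth}L{0.47\textwidth}@{}}
\toprule
Argument & Studies & Main steps \\
\midrule
\citet{dh1981} & The infimum & Identify it as the unique root of an auxiliary function \\
\citet{km2001} & An optimizer & Differentiate in each weight and examine signs \\
\citet{zsb2017} & An optimizer & Perturb it locally \\
\citet{kz2018} & An optimizer & Pass to a linear program; use complementary slackness \\
\citet{rg2026} & An optimizer & Use compactness; linearize; derive coordinate conditions; repair ties \\
\midrule
This paper & Any point & Compare two sums term by term \\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}

Let $K\ge1$ and $c\in\R^K$, and let $\ell_j\le u_j$ be real numbers for $j=1,\ldots,K$. Coefficients may repeat, and intervals may be single points. Put
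\begin{equation}
  \calB=\prod_{j=1}^K[\ell_j,u_j],
  \qquad
  F_c(s)=\frac{\sum_{j=1}^K c_je^{s_j}}{\sum_{j=1}^K e^{s_j}},
  \qquad
  L_j=e^{\ell_j},\quad U_j=e^{u_j}.
\end{equation}
Relabel the coordinates so that $c_1\le\cdots\le c_K$, ordering equal coefficients arbitrarily. For $m=0,\ldots,K$, the \emph{threshold vertex} $s^{(m)}$ and its value are
\begin{equation}
  s^{(m)}=(u_1,\ldots,u_m,\ell_{m+1},\ldots,\ell_K)\in\calB,
  \qquad
  \tau_m=F_c(s^{(m)})=\frac{N_m}{D_m},
\end{equation}
where
\begin{equation}
  N_m=\sum_{j\le m}c_jU_j+\sum_{j>m}c_jL_j,
  \qquad
  D_m=\sum_{j\le m}U_j+\sum_{j>m}L_j>0.
  \label{eq:ND}
\end{equation}
Running times count each comparison, arithmetic operation, and exponential as one step, and they include the initial sort.

\section{Exact Score-Box Optimization by Rounding}

The three statements of this section are those of \citet{rg2026}, with the same numbering. Appendix~\ref{app:proofs} proves them from the definitions above.

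\begin{theorem}[Vertex exactness]
\label{thm:vertex}
The function $F_c$ attains both its minimum and its maximum over $\calB$ at vertices of $\calB$.
\end{theorem}

We deduce this from the main theorem, which says which vertices suffice.

\begin{theorem}[Threshold exactness]
\label{thm:threshold}
The minimum of $F_c$ over $\calB$ exists, and
\begin{equation}
  \min_{s\in\calB}F_c(s)=\min_{0\le m\le K}\tau_m.
\end{equation}
Algorithm~\ref{alg:sweep} computes this value, denoted $L_{\mathrm{box}}(c,\ell,u)$, in $O(K\log K)$ time.
\end{theorem}

The proof matches each $s\in\calB$ with the threshold $m=|\{j:c_j<F_c(s)\}|$ and shows that $\tau_m\le F_c(s)$. This threshold need not be the best one. For example, take $c=(0,1,4)$ and $\calB=[0,\log4]^3$. The point $s=0$ has value $5/3$ and is matched with $\tau_2=8/9$, while the minimum is $\tau_1=5/6$. The theorem only needs every point to be matched with some candidate that is no worse, so the proof never has to locate the optimum.

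\begin{algorithm}[ht]
\caption{Threshold sweep with two running sums}
\label{alg:sweep}
\begin{algorithmic}[1]
\STATE Sort the triples $(c_j,\ell_j,u_j)$ by $c_j$, and compute all $L_j$ and $U_j$
\STATE $N_0\leftarrow\sum_jc_jL_j$, \quad $D_0\leftarrow\sum_jL_j$
\FOR{$m=1,\ldots,K$}
  \STATE $N_m\leftarrow N_{m-1}+c_m(U_m-L_m)$, \quad $D_m\leftarrow D_{m-1}+(U_m-L_m)$
\ENDFOR
\STATE \textbf{return} $\min_{0\le m\le K}N_m/D_m$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:sweep} is the Vertex-Softmax solver, with the usual incremental updates in place of prefix and suffix arrays.

\begin{corollary}[Score-box optimality]
\label{cor:optimality}
The output of Algorithm~\ref{alg:sweep} is a lower bound for $F_c$ on $\calB$. Every other lower bound $G(c,\ell,u)$ for $F_c$ on $\calB$ satisfies $G(c,\ell,u)\le L_{\mathrm{box}}(c,\ell,u)$.
\end{corollary}

\section{Limitations}

This paper simplifies a proof, and the bounds that a verifier obtains are unchanged. As in \citet{rg2026}, exactness refers to real arithmetic, fixed coefficients, and independent score intervals. Independence is essential, since it keeps the rounded point feasible. We have not seen the theorem proved by the descent inequality alone. However, the problem has been rediscovered in several fields, and an argument this short may be folklore in one of them.

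\section{Conclusion}

Rounding a score vector at its own objective value gives a threshold vertex that is no worse. This one fact shows that the minimum exists, that it is attained at a vertex, and that $K+1$ candidates suffice to find it.

\appendix

\section{Extended Related Work}
\label{app:related}

\citet{dh1981} bound ratios of integrals over an interval of measures. In the present notation, they identify the infimum as the unique root of
\[
  \rho\longmapsto\sum_j\min\{(c_j-\rho)L_j,\ (c_j-\rho)U_j\},
\]
and an optimal threshold can be read from that root. \citet{km2001} meet the finite problem when computing the centroid of an interval type-2 fuzzy set. They use the fact that the derivative of a weighted average in its $j$th weight has the sign of $c_j$ minus the average.

In statistics, \citet{al2013} treat weights with common bounds. \citet[Proposition~4.5]{zsb2017} and \citet{kz2018} treat boxes of inverse propensity weights, by local perturbation and by linear programming duality respectively.

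A discrete relative is the optimality of revenue-ordered assortments under the multinomial logit model \citep{tvr2004}. The short proof in \citet[Appendix~A]{barre2023} applies a lemma on adding one product to an optimal assortment of largest size.

\section{Proof Details}
\label{app:proofs}

We prove Theorem~\ref{thm:threshold} first, since the other two statements follow from it.

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}
\emph{Step 1: exactness.}
Take any $s\in\calB$. Let $\rho=F_c(s)$ and $m=|\{j:c_j<\rho\}|$. The coefficients are sorted, so $c_j-\rho$ is negative for $j\le m$ and nonnegative for $j>m$. Since $L_j\le e^{s_j}\le U_j$, comparing term by term gives
\begin{equation}
  N_m-\rho D_m
  =\sum_{j\le m}(c_j-\rho)U_j+\sum_{j>m}(c_j-\rho)L_j
  \;\le\;\sum_{j=1}^K(c_j-\rho)e^{s_j}
  =0,
\end{equation}
where the last equality is the definition of $\rho$. Dividing by $D_m>0$ gives $\tau_m\le F_c(s)$. Thus the least of $\tau_0,\ldots,\tau_K$ is a lower bound for $F_c$ on $\calB$. It is also a value of $F_c$ on $\calB$, so it is the minimum.

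\emph{Step 2: complexity.}
Passing from $m-1$ to $m$ in~\eqref{eq:ND} replaces $L_m$ by $U_m$, which is the update in Algorithm~\ref{alg:sweep}. The algorithm therefore returns $\min_m\tau_m$, using one $O(K\log K)$ sort and $O(K)$ further operations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vertex}}

\begin{proof}
By Theorem~\ref{thm:threshold}, some vertex $s^{(m)}$ minimizes $F_c$. Applying that theorem to $-c$, in its own sorted order, gives a vertex that minimizes $F_{-c}=-F_c$ and hence maximizes $F_c$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:optimality}}

\begin{proof}
By Theorem~\ref{thm:threshold}, the output is the minimum of $F_c$ on $\calB$, so it is a lower bound. At a minimizing vertex $s^{(m)}$ we have $G(c,\ell,u)\le F_c(s^{(m)})=L_{\mathrm{box}}(c,\ell,u)$.
\end{proof}

\end{document}
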